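# On the Smoothing of $C^{1,1}$ Functions and Lipschitz Maps under Nonconvex One-Sided Constraints

Claude

*Autonomous unpublished manuscript*

Every $C^{1,1}$ function on an open subset of $\mathbb R^n$, and in particular every Lasry–Lions envelope, is shown to be a $C^1$ limit of smooth functions whose Hessian at every point is, up to an arbitrarily small error, a subhessian of the given function at a nearby point. Hence $C^{1,1}$ supersolutions of any continuous degenerate elliptic equation are limits of classical approximate supersolutions. The same construction smooths Lipschitz maps while increasing no singular value of the derivative by more than a prescribed amount, again in comparison with a nearby point.

2020 Mathematics Subject Classification: 49J52, 35D40, 41A29, 26B25, 49L25

## 1. Introduction

The Lasry–Lions double envelope [17] replaces a lower semicontinuous, prox-bounded function by a function of class $C^{1,1}$. Eberhard, Sivakumaran and Wenczel [9] studied how subjets pass through this construction, with the aim of expressing nonsmooth second-order information by the Hessians of more regular functions. Those Hessians exist only almost everywhere. In this paper we take the remaining step, from $C^{1,1}$ to $C^\infty$, and show that it requires only an arbitrarily small enlargement of the graph of the subjet.

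The difficulty is that mollification averages. The Hessians it produces are controlled only by the convex hull of nearby Hessians, that is, by the generalized Hessian of [16] (see also [18]). A nonconvex condition, such as having two negative eigenvalues, can be destroyed. The general smoothing theory of Richberg [19], Greene and Wu [13] and Harvey, Lawson and Pliś [15] accordingly deals with convex constraints. The nonconvex problem is raised in [15, Section 5], where one example is settled. For uniformly elliptic equations the double envelope turns viscosity supersolutions into approximate strong ones [7], because a single large eigenvalue outweighs the others. This mechanism is absent for degenerate constraints. For these, Bungart [4] and Słodkowski [21] obtained piecewise smooth approximations, while the examples of Diederich and Fornæss [8] and of [21] show that smooth approximation can fail. We know of no earlier result deciding whether it can fail for a $C^{1,1}$ function.

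We prove that it cannot. If $f$ is $C^{1,1}$ and $\varepsilon>0$, there is a smooth $g$, within $\varepsilon$ of $f$ in $C^1$, such that every $x$ admits a point $y$ of twice differentiability of $f$ with

$$\|y-x\|\le\varepsilon\qquad\text{and}\qquad\nabla^2g(x)\le\nabla^2f(y)+\varepsilon I. \tag{1}$$

The same $g$ therefore serves all one-sided constraints on the Hessian. On $\mathbb R^n$ we can also retain, up to $\varepsilon$, the Lipschitz constant of $\nabla f$. We deduce smoothing theorems for $C^{1,1}$ supersolutions of arbitrary continuous degenerate elliptic equations, for para-convex supersolutions of such equations of the form $F(\nabla f,\nabla^2f)=0$, and for $C^{1,1}$ strictly $q$-convex exhaustions.

Behind (1) lies a two-sided statement valid at every order (Theorem 5.1). Let $f$ be vector-valued, with $D^{\ell-1}f$ locally Lipschitz. Then there are a smooth $g$ close to $f$ in $C^{\ell-1}$ and a smooth scalar *corrector* $k$, as small in $C^1$ as we please, such that every $x$ admits a nearby $y$ with

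$$\big\|\big(D^\ell g(x)-D^\ell f(y)\big)[e,\dots,e]\big\|^{2/\ell}\le\langle\nabla^2k(x)e,e\rangle+\varepsilon\|e\|^2\quad\text{for all }e. \tag{2}$$

For $\ell=2$ we subtract $k$ and obtain (1). For $\ell=1$ we compose with a proximal mapping of $k$. This approximates any Lipschitz map $u$ by a smooth map $v$ whose singular values satisfy

$$s_j(Dv(x))\le s_j(Du(y))+\varepsilon\quad\text{for all }j.$$

Mollification gives such a bound for $s_1$. The full statement shows that a Lipschitz map between closed Riemannian manifolds can be smoothed with an arbitrarily small increase of all its $j$-dilations, in the sense of [14]. It also shows that a bound on the rank of $Du$ survives up to $\varepsilon$. Goldstein and Hajłasz proved that rank at most one can be preserved exactly on simply connected domains [12], and that exact preservation fails in general [11].

The proof has two main ingredients. The first is a cutoff function whose whole transition region lies where a small, almost convex function has a large Hessian in *every* direction. Such cutoffs make the approximation problem local. The second is an induction on the dimension. Most small cubes are handled by a Taylor polynomial. On each of the others, a small convex function supplies one large eigenvalue, and this reduces the problem to a hyperplane.

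Some devices are borrowed. Substituting a cutoff for a homotopy parameter is familiar from Gromov's local flexibility lemma [2], and the use of rapidly oscillating hypersurfaces recalls holonomic approximation [10]. Controlling a small set by a convex function with prescribed Monge–Ampère measure goes back to Aleksandrov.

## 2. Preliminaries

We follow the notation of [9, 20]. The symmetric $n\times n$ matrices form the space $\mathcal S(n)$, ordered by the positive semidefinite cone $\mathcal P(n)$. Norms of vectors are Euclidean and norms of multilinear maps are operator norms. "Smooth" means $C^\infty$. We put

$$|u|_j(x):=\sum_{i=0}^j\|D^iu(x)\|.$$

Fix integers $\ell,m\ge1$ and let $\Omega\subseteq\mathbb R^n$ be open. We write $f\in C^{\ell-1,1}_{\rm loc}(\Omega;\mathbb R^m)$ when $f$ is $C^{\ell-1}$ and $D^{\ell-1}f$ is locally Lipschitz. The set $S_\ell(f)$ where $D^{\ell-1}f$ is differentiable has full measure, by Rademacher's theorem. At $y\in S_\ell(f)$ the derivative $D^\ell f(y)$ is symmetric, and the Taylor polynomial $\mathcal T_yf$ of degree $\ell$ satisfies

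$$\|D^j(f-\mathcal T_yf)(x)\|=o(\|x-y\|^{\ell-j}),\qquad 0\le j<\ell. \tag{3}$$

For scalar $f$, the subjet $\partial^{2,-}f(y)$ is the set of pairs $(\nabla\varphi(y),\nabla^2\varphi(y))$ with $\varphi\in C^2$ and $f-\varphi$ locally minimal at $y$. Its matrix components are the subhessians. If $f$ is $C^{1,1}$ and $y\in S_2(f)$, these are the matrices $Q\le\nabla^2f(y)$. We also use

$$f_\lambda(x):=\inf_w\Big\{f(w)+\frac{\|w-x\|^2}{2\lambda}\Big\},\qquad f^\mu:=-(-f)_\mu,\qquad f_{\lambda|\mu}:=(f_{\lambda+\mu})^\mu .$$

When $f$ is proper, lower semicontinuous and prox-bounded, and $\lambda$ is below its prox-threshold,

$$(p,Q)\in\partial^{2,-}f_\lambda(x)\quad\Longrightarrow\quad(p,Q)\in\partial^{2,-}f(x-\lambda p), \tag{4}$$

and the infimum is attained at $x-\lambda p$. See [6, Appendix] and [9, (4)].

**Definition 2.1.** Let $B$ be a symmetric $\ell$-linear map on $\mathbb R^n$ with values in $\mathbb R^m$, and let $H\in\mathcal S(n)$. We write $B\preceq H$ if

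$$\|B[e,\dots,e]\|^{2/\ell}\le\langle He,e\rangle\quad\text{for all }e\in\mathbb R^n.$$

This relation forces $H\ge0$ and persists when $H$ is increased. We always have $B\preceq\|B\|^{2/\ell}I$.

**Lemma 2.2.** *Suppose $B_i\preceq H_i$ for finitely many $i$. Then $B_1+B_2\preceq2H_1+2H_2$, and every convex combination $B$ of the $B_i$ satisfies $B\preceq\sum_iH_i$.*

**Proof.** For the first claim use $(a+b)^q\le2a^q+2b^q$, valid for $a,b\ge0$ and $0<q\le2$. For the second, the norm of a convex combination of vectors is at most the largest of their norms. □

The relation is compatible with linear changes of variable. Let $r>0$, let $T$ be symmetric and invertible, and put

$$\hat f(X)=r^{-\ell}f(rTX),\qquad\hat g(X)=r^{-\ell}g(rTX),\qquad\hat k(X)=r^{-2}k(rTX). \tag{5}$$

With $x=rTX$ and $y=rTY$, the chain rule gives

$$D^\ell\hat g(X)-D^\ell\hat f(Y)\preceq\nabla^2\hat k(X)+\varepsilon I\iff D^\ell g(x)-D^\ell f(y)\preceq\nabla^2k(x)+\varepsilon T^{-2}. \tag{6}$$

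For $z\in\mathbb Z^n$ we write $U_z:=z+(-1,1)^n$. These cubes cover $\mathbb R^n$, and no point lies in more than $2^n$ of them.

## 3. Cutoff Functions with an Almost Convex Corrector

A function which is small in $C^1$ and almost convex cannot have a large Hessian all along a segment of fixed length. The transition regions we need must therefore oscillate rapidly. We build them one coordinate at a time, starting with a family of functions that passes from the constant $0$ to the constant $1$.

**Lemma 3.1.** *Let $n\ge0$ and $\varepsilon,M>0$. There are smooth functions $\Theta:\mathbb R^n\times\mathbb R\to[0,1]$ and $h:\mathbb R^n\times\mathbb R\to\mathbb R$, with $h$ and each of its derivatives bounded, such that:*

1. *$\Theta(x,t)=0$ for $t\le0$, $\Theta(x,t)=1$ for $t\ge1$, and $h(x,t)=0$ for $t\notin(0,1)$;*
2. *$\nabla_x^2h\ge-\varepsilon I$ everywhere;*
3. *$\nabla_x^2h\ge MI$ wherever $0<\Theta<1$.*

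**Proof.** Fix a smooth nondecreasing $\sigma$ which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $n=0$ take $\Theta=\sigma$ and $h=0$.

Suppose $(\Theta,h)$ has been found in dimension $n$ for the constants $\varepsilon/2$ and $M+\varepsilon$. We add a space variable $s$. For $L\ge3$, to be chosen last, put $a(t):=L\sigma(3t-1)$ and

$$\tau(s,t):=\sum_{j\in\mathbb Z}\int_{jL}^{jL+a(t)}\sigma'(s-w)\,dw.$$

This function is smooth and $L$-periodic in $s$. It equals $0$ for $t\le1/3$ and $1$ for $t\ge2/3$. The intervals of integration do not overlap, so

$$0\le\tau\le1,\qquad|\tau_s|\le\|\sigma''\|_{L^1},\qquad|\tau_{ss}|\le\|\sigma'''\|_{L^1}. \tag{7}$$

If $0<\tau(s,t)<1$, then $[s-1,s]$ contains an endpoint of one of these intervals. In that case

$$\tfrac13<t<\tfrac23,\quad\text{and one of }s,\ s-a(t)\text{ lies in }[0,1]+L\mathbb Z. \tag{8}$$

Choose a smooth $L$-periodic $\beta:\mathbb R\to[0,1]$ which equals $1$ on $[0,1]$ and has mean $\bar\beta\le2/L$. Let $\phi$ be an $L$-periodic solution of $\phi''=\beta-\bar\beta$. Take a smooth $b:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. For $A>0$ define

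$$\tilde\Theta(x,s,t):=\Theta(x,\tau(s,t)),$$

$$\tilde h(x,s,t):=h(x,\tau(s,t))+A\,b(t)\big(\phi(s)+\phi(s-a(t))\big).$$

Property 1 and the boundedness of the derivatives are inherited.

The second derivative of $h(x,\tau(s,t))$ in a spatial direction $(e,\zeta)\in\mathbb R^n\times\mathbb R$ is

$$\langle\nabla_x^2h\,e,e\rangle+2\zeta\tau_s\langle\nabla_xh_t,e\rangle+\zeta^2(\tau_s^2h_{tt}+\tau_{ss}h_t),$$

where the derivatives of $h$ are evaluated at $(x,\tau)$. This vanishes when $\tau\in\{0,1\}$, since all derivatives of $h$ vanish there. By (7) it is always at least

$$\langle\nabla_x^2h\,e,e\rangle-\tfrac\varepsilon2\|e\|^2-C\zeta^2,$$

with $C$ independent of $A$ and $L$.

Set $A:=M+C+\varepsilon$, and then take $L\ge\max\{3,4A/\varepsilon\}$. The second $s$-derivative of the last term of $\tilde h$ is

$$A\,b(t)\big(\beta(s)+\beta(s-a(t))-2\bar\beta\big).$$

This is at least $-\varepsilon$ everywhere, which gives property 2 where $\tau\in\{0,1\}$. Where $0<\tau<1$ it is at least $A-\varepsilon$, by (8). At such points the second derivative of $\tilde h$ in the direction $(e,\zeta)$ is at least

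$$\langle\nabla_x^2h(x,\tau)e,e\rangle-\tfrac\varepsilon2\|e\|^2+M\zeta^2.$$

This completes the proof of property 2. It also gives property 3, because $0<\tilde\Theta<1$ implies both $0<\tau<1$ and $0<\Theta(x,\tau)<1$. □

**Proposition 3.2.** *Let $K$ be a compact subset of an open set $U\subseteq\mathbb R^n$, and let $\varepsilon,M>0$. There are $\theta,h\in C_c^\infty(U)$, with $0\le\theta\le1$ and $\theta=1$ on $K$, such that*

$$|h|_1\le\varepsilon,\qquad\nabla^2h\ge-\varepsilon I\ \text{ on }U,\qquad\nabla^2h\ge MI\ \text{ on }\operatorname{cl}\{0<\theta<1\}.$$

**Proof.** Take $(\Theta,h_0)$ from Lemma 3.1 for $\varepsilon/2$ and $M+1$. Take $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on $K$, and set

$$\theta(x):=\Theta(x/r,\chi(x)),\qquad h(x):=r^2h_0(x/r,\chi(x)).$$

Both functions vanish where $\chi$ does, and $\theta=1$ on $K$. As $r\downarrow0$ we have, uniformly in $x$,

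$$|h|_1=O(r),\qquad\nabla^2h(x)=(\nabla_x^2h_0)(x/r,\chi(x))+O(r).$$

Any sufficiently small $r$ will do. The last inequality passes to the closure by continuity. □

## 4. Patching Local Approximations

We now show that estimates of the form (2) can be patched together. It matters that the accuracy required of the local approximations depends neither on their derivatives of order $\ell$ nor on the error term $H$ below.

**Proposition 4.1.** *Let $\{U_i\}_{i\in\mathbb N}$ be a locally finite cover of $\Omega$ by open sets with compact closure in $\Omega$, with no point in more than $N$ of them. Let $\varepsilon,\Lambda:\Omega\to(0,\infty)$ be continuous. Then there are numbers $\delta_i>0$ with the following property.*

*Let $f\in C^{\ell-1}(\Omega;\mathbb R^m)$ and let $H:\Omega\to\mathcal P(n)$ be any function. Suppose that on each $U_i$ we are given smooth functions $g_i,k_i$ and an arbitrary field $A_i$ of symmetric $\ell$-linear maps with*

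$$|g_i-f|_{\ell-1}\le\delta_i,\quad|k_i|_1\le\delta_i,\quad\|A_i\|\le\Lambda,\quad D^\ell g_i-A_i\preceq\nabla^2k_i+H. \tag{9}$$

*Then there are smooth $g,k$ on $\Omega$, with $|g-f|_{\ell-1}\le\varepsilon$ and $|k|_1\le\varepsilon$, such that every $x\in\Omega$ lies in some $U_i$ for which*

$$D^\ell g(x)-A_i(x)\preceq\nabla^2k(x)+2NH(x)+\varepsilon(x)I. \tag{10}$$

*For the cover $\{U_z\}$ of $\mathbb R^n$, with $N=2^n$, $\Lambda=1$ and $\varepsilon$ constant, all the $\delta_i$ may be taken equal to one number $\delta(\varepsilon)\in(0,1]$.*

**Proof.** Choose compact sets $K_i\subset U_i$ covering $\Omega$, and put

$$\varepsilon_i:=\min_{\overline U_i}\varepsilon,\qquad M_i:=2\max_{\overline U_i}(2\Lambda+1)^{2/\ell}.$$

Apply Proposition 3.2 to $K_i\subset U_i$, with constants $\varepsilon_i/(2N)$ and $M_i$, to obtain $\theta_i$ and $h_i$. Let $W_i:=\operatorname{cl}\{0<\theta_i<1\}$. The functions

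$$\psi_i:=\theta_i\prod_{j<i}(1-\theta_j)$$

form a partition of unity. Choose $\chi_i\in C_c^\infty(U_i)$ with $0\le\chi_i\le1$ and $\chi_i=1$ on $\operatorname{supp}\theta_i$. None of these choices involves the data in (9). Define

$$g:=\sum_i\psi_ig_i,\qquad k:=\sum_i(2\chi_ik_i+h_i).$$

By the Leibniz rule, $D^\ell g=\sum_i\psi_iD^\ell g_i+R$, where $R$ consists of products of $D^j\psi_i$ and $D^{\ell-j}g_i$ with $j\ge1$. Since $\sum_iD^j\psi_i=0$, we may replace $g_i$ by $g_i-f$ in $R$. Take

$$\delta_i\le\frac{c\,\min\{1,\varepsilon_i\}}{1+\sup|\psi_i|_\ell+\sup|\chi_i|_2},$$

with $c=c(n,\ell,N)$ small. Then $|g-f|_{\ell-1}\le\varepsilon$, $|k|_1\le\varepsilon$, $\|R\|\le1$ and

$$\nabla^2\Big(\sum_i2\chi_ik_i\Big)\ge2\sum_i\chi_i\nabla^2k_i-\frac\varepsilon2I.$$

Put $\Gamma:=\sum_i\chi_i(\nabla^2k_i+H)$. Each summand is positive semidefinite by (9). The bounds on $\nabla^2h_i$ give

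$$\nabla^2k+2NH+\varepsilon I\ \ge\ \begin{cases}2\Gamma&\text{on }\Omega,\\ 2\Gamma+M_jI&\text{on }W_j.\end{cases} \tag{11}$$

Suppose $x$ lies in no $W_j$. Near $x$ every $\theta_j$ is then constantly $0$ or $1$. Hence $g=g_i$ near $x$ for some $i$ with $\chi_i(x)=1$. So $D^\ell g(x)-A_i(x)\preceq\Gamma(x)$, and (10) follows from (11).

Suppose instead that $x\in W_j$. At $x$ we write

$$D^\ell g-A_j=\sum_i\psi_i(D^\ell g_i-A_i)+\Big(\sum_i\psi_iA_i-A_j+R\Big).$$

The first sum is $\preceq\Gamma$ by Lemma 2.2, and the bracket has norm at most $2\Lambda+1$. By the same lemma, $D^\ell g-A_j\preceq2\Gamma+M_jI$. Again (10) follows from (11).

For the cubes $U_z$, enumerated in any order, take $K_z=z+[-\frac12,\frac12]^n$ and let $\theta_z,h_z,\chi_z$ be translates of fixed functions. Each $\psi_z$ is a product of at most $3^n$ nontrivial factors. The bound imposed on $\delta_z$ is therefore bounded away from zero. □

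## 5. Approximation of the Highest Derivative

This section is devoted to the main theorem.

**Theorem 5.1.** *Let $\Omega\subseteq\mathbb R^n$ be open, let $f\in C^{\ell-1,1}_{\rm loc}(\Omega;\mathbb R^m)$, and let $E\subseteq S_\ell(f)$ have full measure in $\Omega$. For every continuous $\varepsilon:\Omega\to(0,\infty)$ there are smooth $g:\Omega\to\mathbb R^m$ and $k:\Omega\to\mathbb R$ with*

$$|g-f|_{\ell-1}\le\varepsilon,\qquad|k|_1\le\varepsilon,$$

*such that every $x\in\Omega$ admits $y\in E$ with $\|y-x\|\le\varepsilon(x)$ and*

$$D^\ell g(x)-D^\ell f(y)\preceq\nabla^2k(x)+\varepsilon(x)I.$$

We argue by induction on $n$. For $n=0$ take $g=f$ and $k=0$. The inductive hypothesis first yields a version with a large error in one prescribed direction.

**Proposition 5.2.** *Suppose Theorem 5.1 holds in dimension $n-1$. For each $\varepsilon\in(0,1)$ there is $M(\varepsilon)>0$ with the following property.*

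*Let $f:\mathbb R^n\to\mathbb R^m$ have $D^{\ell-1}f$ Lipschitz with constant at most $1$. Let $E\subseteq S_\ell(f)$ have full measure, let $\xi$ be a unit vector, and let $\eta>0$. Then there are smooth $g,k$ on $\mathbb R^n$, with $|g-f|_{\ell-1}\le\eta$ and $|k|_1\le\eta$, such that every $x$ admits $y\in E$ with $\|y-x\|\le\eta$ and*

$$D^\ell g(x)-D^\ell f(y)\preceq\nabla^2k(x)+\varepsilon I+M(\varepsilon)\,\xi\xi^t.$$

**Proof.** After a rotation, $\xi$ is the last coordinate vector. Write $X=(X',X_n)$. For $r,s\in(0,1)$ let $T:=\operatorname{diag}(1,\dots,1,s)$, define $\hat f$ by (5), and put $\hat E:=(rT)^{-1}E$. Constants $C$ below depend only on $n,\ell,m$.

For each multi-index $\alpha$ of order $\ell-1$,

$$\|\partial^\alpha\hat f(X)-\partial^\alpha\hat f(Y)\|\le s^{\alpha_n}\|T(X-Y)\|. \tag{12}$$

For $Y\in\hat E$ we have $\|D^\ell\hat f(Y)\|\le1$. Since $\|Te-(e',0)\|\le s\|e\|$, we also have

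$$\big\|D^\ell\hat f(Y)[e,\dots,e]-D^\ell\hat f(Y)[(e',0),\dots,(e',0)]\big\|\le\ell s\|e\|^\ell. \tag{13}$$

Fix $z\in\mathbb Z^n$. By Fubini's theorem there is $c$ with $|c-z_n|<1$ for which

$$E_c:=\{Y'\mid(Y',c)\in\hat E\}$$

has full measure in $\mathbb R^{n-1}$. Put $\varphi:=\hat f(\cdot,c)$. Then $E_c\subseteq S_\ell(\varphi)$, and $D^\ell\varphi(Y')$ is the restriction of $D^\ell\hat f(Y',c)$ for $Y'\in E_c$. Apply Theorem 5.1 to $\varphi$ and $E_c$ with the constant tolerance $s$. Call the approximation $\gamma$ and the corrector $\kappa$.

Consider $R(X):=\hat f(X)-\varphi(X')$ on $U_z$, and let $|\alpha|=\ell-1$. If $\alpha_n=0$, then $\|\partial^\alpha R\|\le2s$ by (12). If $\alpha_n\ge1$, then $\partial^\alpha R=\partial^\alpha\hat f$ has Lipschitz constant at most $s$. In both cases the oscillation of $\partial^\alpha R$ on $U_z$ is at most $Cs$. The Taylor polynomial $P$ of $R$ at $z$, of degree $\ell-1$, therefore satisfies $|R-P|_{\ell-1}\le Cs$ on $U_z$. Define

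$$g_z(X):=\gamma(X')+P(X),\qquad k_z(X):=2\kappa(X').$$

On $U_z$ we have $|g_z-\hat f|_{\ell-1}\le Cs$ and $|k_z|_1\le Cs$.

For $X\in U_z$, let $Y'\in E_c$ be the point that Theorem 5.1 associates with $X'$, and put $Y:=(Y',c)$. Then $\|Y-X\|\le3$. As $D^\ell P=0$, inequality (13) and Lemma 2.2 give

$$D^\ell g_z(X)-D^\ell\hat f(Y)\preceq\nabla^2k_z(X)+\omega I,\qquad\omega:=2s+2(\ell s)^{2/\ell}.$$

Now fix $s$ so small that $Cs\le\delta(\varepsilon/2)$ and $2^{n+1}\omega\le\varepsilon/2$. This choice is independent of $f,E,\xi,\eta$ and $r$. Apply Proposition 4.1 with $A_z(X)=D^\ell\hat f(Y)$ and $H=\omega I$. It gives $\hat g,\hat k$ with $|\hat g-\hat f|_{\ell-1}\le1$ and $|\hat k|_1\le1$, such that every $X$ admits $Y\in\hat E$ with $\|Y-X\|\le3$ and

$$D^\ell\hat g(X)-D^\ell\hat f(Y)\preceq\nabla^2\hat k(X)+\varepsilon I.$$

Define $g,k$ by (5). By (6), the required inequality holds with $M(\varepsilon):=\varepsilon s^{-2}$. Finally,

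$$|g-f|_{\ell-1}\le rs^{1-\ell},\qquad|k|_1\le r/s,\qquad\|y-x\|\le3r,$$

and these are all at most $\eta$ when $r$ is small. □

The next lemma will absorb the term $M\xi\xi^t$. It gives no control over the directions $\xi_z$, which is harmless because Proposition 5.2 allows any direction. Its proof is in the Appendix.

**Lemma 5.3.** *For each finite $Z\subset\mathbb Z^n$ there are a smooth convex function $\phi$ on $\mathbb R^n$ and unit vectors $\xi_z$, $z\in Z$, such that*

$$\phi(0)=0,\qquad\|\nabla\phi\|\le C_n(\#Z)^{1/n},\qquad\nabla^2\phi\ge\xi_z\xi_z^t\ \text{ on }U_z\ \text{ for each }z\in Z.$$

**Proof of Theorem 5.1.** Assume the theorem in dimension $n-1$.

*Step 1.* Suppose that $\Omega=\mathbb R^n$, that $f$ has compact support, and that $\varepsilon\in(0,1)$ is constant. We obtain the conclusions at all points of a prescribed bounded set.

Replacing $(f,g,k)$ by $(cf,cg,c^{2/\ell}k)$ only rescales the tolerances. So we may assume that $D^{\ell-1}f$ has Lipschitz constant at most $1$. Put

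$$\varepsilon':=\frac{\varepsilon}{2^{n+1}+1},\qquad\delta:=\delta(\varepsilon'),\qquad M:=M(\varepsilon').$$

For $r\in(0,1)$ define $\hat f$ by (5) with $T=I$, and let $\hat E:=r^{-1}E$. Call $z\in\mathbb Z^n$ *regular* if there is $Y_z\in U_z\cap\hat E$ with

$$|\hat f-\mathcal T_{Y_z}\hat f|_{\ell-1}\le\delta\quad\text{on }U_z.$$

Let $Z_r$ be the set of the other lattice points, and put $V_r:=\bigcup_{z\in Z_r}rU_z$.

If $rU_z$ misses the support of $f$, then $z$ is regular. So $Z_r$ is finite, and the sets $V_r$ lie in a fixed bounded set. By (3), each $y\in E$ lies outside $V_r$ for all small $r$. Dominated convergence gives

$$r^n\,\#Z_r\le\operatorname{meas}V_r\to0\quad\text{as }r\downarrow0. \tag{14}$$

Take $\phi$ and $\xi_z$ from Lemma 5.3 for $Z_r$, and set $H:=\varepsilon'I+M\nabla^2\phi$. We choose the local data as follows.

- For regular $z$, take $g_z:=\mathcal T_{Y_z}\hat f$, $k_z:=0$ and $A_z:=D^\ell\hat f(Y_z)$.
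- For $z\in Z_r$, take $g_z,k_z$ from Proposition 5.2, applied to $\hat f$, $\hat E$, $\xi_z$ and $\varepsilon'$ with $\eta=\delta$. Put $A_z(X):=D^\ell\hat f(Y)$, where $Y$ is the point associated there with $X$.

In both cases (9) holds on $U_z$. Let $\hat g$ and $k_0$ be the functions given by Proposition 4.1, and put $\hat k:=k_0+2^{n+1}M\phi$. Every $X$ then admits $Y\in\hat E$ with $\|Y-X\|\le2\sqrt n$ and

$$D^\ell\hat g(X)-D^\ell\hat f(Y)\preceq\nabla^2k_0(X)+2^{n+1}H(X)+\varepsilon'I=\nabla^2\hat k(X)+\varepsilon I.$$

Define $g,k$ by (5). The required relation follows from (6), and

$$|g-f|_{\ell-1}\le r,\qquad\|y-x\|\le2\sqrt n\,r,\qquad|k(0)|\le r^2,$$

$$\|\nabla k\|\le r+2^{n+1}C_nM\,(r^n\#Z_r)^{1/n}.$$

Since $M$ does not depend on $r$, all four bounds tend to zero by (14). This completes Step 1.

*Step 2.* In the general case we may assume $\varepsilon(x)\le\frac12\min\{1,\operatorname{dist}(x,\mathbb R^n\setminus\Omega)\}$. Choose a positive continuous $\Lambda$ with $\|D^\ell f(y)\|\le\Lambda(x)$ whenever $y\in E$ and $\|y-x\|\le\varepsilon(x)$.

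Let $\rho:\Omega\to[0,\infty)$ be continuous and proper. The nonempty sets $U_i:=\{i-1<\rho<i+1\}$ form a cover as in Proposition 4.1, with $N=2$. Let $\delta_i$ be the numbers it provides for $\varepsilon/2$ and $\Lambda$.

For each $i$, multiply $f$ by a function in $C_c^\infty(\Omega)$ equal to $1$ near $\overline U_i$. Apply Step 1 to the product on the bounded set $U_i$, using a set of full measure that agrees with $E$ near $\overline U_i$. With a small enough tolerance we obtain (9), where

$$H=\tfrac18\varepsilon I,\qquad A_i(x)=D^\ell f(y),\qquad y\in E,\quad\|y-x\|\le\varepsilon(x).$$

Proposition 4.1 now gives the theorem. □

**Remark 5.4.** The corrector cannot be omitted. Take $\ell=2$ and $f(x)=x|x|$. The second derivative of any close smooth approximation must vanish somewhere, whereas $f''=\pm2$.

## 6. Subhessians of Smooth Approximations

We now take $\ell=2$ and $m=1$. The second part of the next theorem uses the matrix formulas for convolution and deconvolution of quadratic forms found in [9, Section 5].

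**Theorem 6.1.** *Let $f\in C^{1,1}_{\rm loc}(\Omega)$, let $E\subseteq S_2(f)$ have full measure, and let $\varepsilon:\Omega\to(0,\infty)$ be continuous.*

1. *There is $g\in C^\infty(\Omega)$ with $|g-f|_1\le\varepsilon$ such that every $x\in\Omega$ admits $y\in E$ with $\|y-x\|\le\varepsilon(x)$ and*
$$\nabla^2g(x)\le\nabla^2f(y)+\varepsilon(x)I.$$
*Equivalently, $(\nabla f(y),\nabla^2g(x)-\varepsilon(x)I)\in\partial^{2,-}f(y)$.*
2. *If $\Omega=\mathbb R^n$, $\varepsilon$ is constant, and $aI\le\nabla^2f\le bI$ almost everywhere, we may require in addition that*
$$(a-\varepsilon)I\le\nabla^2g\le(b+\varepsilon)I.$$

**Proof.** *Part 1.* Take $g_0,k$ from Theorem 5.1 with tolerance $\varepsilon/2$. Its conclusion reads

$$\pm\big(\nabla^2g_0(x)-\nabla^2f(y)\big)\le\nabla^2k(x)+\tfrac12\varepsilon(x)I.$$

Put $g:=g_0-k$.

*Part 2.* Only the lower bound needs proof. We may assume $a<b$. After subtracting a quadratic and multiplying by a positive constant, we may assume $a=-1$ and $b=1$.

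Put $\mu:=(1+\varepsilon)^{-1}$. The map $T:=\mathrm{id}+\mu\nabla f$ is a bi-Lipschitz bijection of $\mathbb R^n$, and $\nabla f_\mu\circ T=\nabla f$. Hence $f_\mu$ is $C^{1,1}$ and $T(E)$ has full measure. For $y\in E$ and $Q=\nabla^2f(y)$,

$$\nabla^2f_\mu(Ty)=Q(I+\mu Q)^{-1}\le(1+\mu)^{-1}I.$$

Apply Part 1 to $f_\mu$ and $T(E)$ with a constant tolerance $\eta\le\mu/(1+\mu)$. The resulting function $G$ has $\nabla^2G\le I$. Set $g:=G^\mu$.

Since $\mu<1$, the supremum defining $g(x)$ is that of a strongly concave function. It is attained at the unique $X$ with $x=X-\mu\nabla G(X)$, and $X$ depends smoothly on $x$. Thus $g$ is smooth, $\nabla g(x)=\nabla G(X)$, and

$$\nabla^2g(x)=\Psi(\nabla^2G(X)),\qquad\Psi(B):=\mu^{-1}\big((I-\mu B)^{-1}-I\big).$$

In particular $\nabla^2g\ge-\mu^{-1}I=-(1+\varepsilon)I$.

Choose $y\in E$ with $\|Ty-X\|\le\eta$ and $\nabla^2G(X)\le\nabla^2f_\mu(Ty)+\eta I$. The map $\Psi$ preserves order on $\{B\le I\}$ and sends $Q(I+\mu Q)^{-1}$ to $Q$. Its scalar derivative on $(-\infty,1]$ is at most $(1-\mu)^{-2}$. Therefore

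$$\nabla^2g(x)\le\nabla^2f(y)+\eta(1-\mu)^{-2}I.$$

As $f+\frac1{2\mu}\|\cdot\|^2$ is convex, $(f_\mu)^\mu=f$, and so $|g-f|\le\eta$. The point $T^{-1}X=X-\mu\nabla f_\mu(X)$ is within $\eta$ of $x$. It follows that

$$\|\nabla g(x)-\nabla f(x)\|\le2\eta,\qquad\|y-x\|\le\eta+\frac{\eta}{1-\mu}.$$

It remains to take $\eta$ small. □

**Remark 6.2.** Let $f$ be proper, lower semicontinuous and prox-bounded, with $\lambda+\mu$ below its prox-threshold. By [9, (22)], $f_{\lambda|\mu}$ is both a supremal deconvolution with parameter $\mu$ and an infimal convolution with parameter $\lambda$. Its Hessians therefore lie between $-\mu^{-1}I$ and $\lambda^{-1}I$. Theorem 6.1 replaces $f_{\lambda|\mu}$ by a $C^\infty$ function which, up to $\varepsilon$, obeys the same bounds and has only subhessians of $f_{\lambda|\mu}$ as its Hessians.

A function $F(x,r,p,Q)$ is *degenerate elliptic* if it is nonincreasing in $Q$. A viscosity supersolution is a function $f$ with $F(x,f(x),p,Q)\ge0$ whenever $(p,Q)\in\partial^{2,-}f(x)$.

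**Corollary 6.3.** *Let $F:\Omega\times\mathbb R\times\mathbb R^n\times\mathcal S(n)\to\mathbb R$ be continuous and degenerate elliptic.*

1. *Suppose $f\in C^{1,1}_{\rm loc}(\Omega)$ satisfies $F(x,f,\nabla f,\nabla^2f)\ge0$ almost everywhere. For every continuous $\varepsilon>0$ there is $g\in C^\infty(\Omega)$ with*
$$|g-f|_1\le\varepsilon,\qquad F(x,g,\nabla g,\nabla^2g)\ge-\varepsilon\quad\text{everywhere in }\Omega.$$
2. *Suppose $F=F(p,Q)$ and $f$ is a finite viscosity supersolution which is locally para-convex, that is, locally convex after adding a multiple of $\|\cdot\|^2$. On each open $U$ with compact closure in $\Omega$, $f$ is a uniform limit of smooth functions $g_\nu$ with $F(\nabla g_\nu,\nabla^2g_\nu)\ge-1/\nu$.*

**Proof.** *Part 1.* Apply Theorem 6.1 with a tolerance $\eta$, taking for $E$ the points of $S_2(f)$ where the inequality holds. Ellipticity gives

$$F\big(x,g(x),\nabla g(x),\nabla^2g(x)\big)\ge F\big(x,g(x),\nabla g(x),\nabla^2f(y)+\eta(x)I\big).$$

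For $x$ in a compact set, the arguments on the right stay in a compact set. They lie within $O(\eta(x))$ of $(y,f(y),\nabla f(y),\nabla^2f(y))$, where $F\ge0$. A sufficiently small continuous $\eta$ therefore gives the claim.

*Part 2.* Let $\tilde f$ equal $f$ on a compact neighbourhood of $\overline U$ in $\Omega$, and $+\infty$ elsewhere. For $x\in U$, the infimum defining $\tilde f_\lambda(x)$ is attained within $O(\sqrt\lambda)$ of $x$, and $\tilde f_\lambda\to f$ uniformly on $U$.

By compactness there is $c>0$ such that $f+\frac c2\|\cdot\|^2$ is convex on all balls of some fixed radius centred in $U$. For small $\lambda<1/c$, the function $\tilde f_\lambda$ is consequently both locally para-convex and para-concave on $U$, and hence $C^{1,1}_{\rm loc}$ there [9, Lemma 4.1]. It is a supersolution on $U$ by (4). Now apply Part 1. □

There is a corresponding statement on a manifold $X$. Positive semidefinite forms on $T_xX$ are regarded as elements of the bundle $J^2(X)$ of 2-jets, with zero value and zero differential.

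**Corollary 6.4.** *Let $\mathcal R\subseteq J^2(X)$ be open and stable under subtraction of positive semidefinite forms. Suppose the 2-jet of $f\in C^{1,1}_{\rm loc}(X)$ lies almost everywhere in a set $\mathcal C\subseteq\mathcal R$ which is closed in $J^2(X)$. Then every neighbourhood of $f$ in the fine $C^1$ topology contains a smooth function whose 2-jet lies everywhere in $\mathcal R$.*

**Proof.** Embed $X$ properly in a Euclidean space, with a tubular neighbourhood $\pi:\Omega\to X$. Let $E$ be the inverse image under $\pi$ of the set where the 2-jet of $f$ exists and lies in $\mathcal C$. It has full measure in $\Omega$.

Let $\mathcal K\subseteq J^2(\Omega)$ be the closure of the set of jets of $f\circ\pi$ at points of $E$. It is compact over compact subsets of $\Omega$. Its elements based on $X$ restrict to elements of $\mathcal C$.

Let $\tilde{\mathcal R}$ consist of all jets based off $X$, together with those based on $X$ whose restriction lies in $\mathcal R$. This is an open neighbourhood of $\mathcal K$, stable under subtraction of positive semidefinite forms. Apply Theorem 6.1 to $f\circ\pi$ and $E$. For a sufficiently small continuous $\varepsilon$,

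$$\big(x,\,g(x),\,\nabla g(x),\,\nabla^2(f\circ\pi)(y)+\varepsilon(x)I\big)\in\tilde{\mathcal R}\quad\text{for all }x.$$

Hence the jet of $g$ lies in $\tilde{\mathcal R}$, and $g|_X$ is the required function. □

For example, let a Hermitian manifold of complex dimension $n$ carry a $C^{1,1}_{\rm loc}$ exhaustion. Suppose that almost everywhere its Levi form has at least $n-q+1$ eigenvalues bounded below by a fixed positive continuous function. Corollary 6.4, applied to the negative of the exhaustion, shows that the manifold is $q$-complete.

**Remark 6.5.** The class $C^{1,1}$ cannot be replaced in these results by the Lipschitz class, with the inequalities read in the viscosity sense. The examples of [8] give failure for minima of finitely many smooth functions, so Corollary 6.3(2) also fails with "para-concave" in place of "para-convex".

Concave corners already affect gradients. For $f(x)=-|x|$ the double envelopes are even and so have derivative $0$ at the origin, although the limiting subdifferential there is $\{-1,1\}$. Thus the first-order formula in [9, Theorem 6.3(4)] does not hold for this function (compare [3]). We have not used that formula.

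## 7. Singular Values of Smooth Approximations

When $\ell=1$ the corrector is removed by a change of variable. We write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of a linear map $A$.

**Theorem 7.1.** *Let $u:\mathbb R^n\to\mathbb R^m$ be Lipschitz, let $E\subseteq S_1(u)$ have full measure, and let $\varepsilon>0$. There is a smooth $v$ with $\|v-u\|\le\varepsilon$ such that every $x$ admits $y\in E$ and $P\in\mathcal S(n)$ with*

$$\|y-x\|\le\varepsilon,\qquad0<P\le I,\qquad\|Dv(x)-Du(y)P\|\le\varepsilon.$$

*In particular, $s_j(Dv(x))\le s_j(Du(y))+\varepsilon$ for all $j$.*

**Proof.** Let $L$ be the Lipschitz constant of $u$ and let $t\ge2$. Take $g,k$ from Theorem 5.1 with tolerance $t^{-2}$. Then $\nabla^2k\ge-t^{-2}I$. So $\mathrm{id}+t\nabla k$ is the gradient of a smooth strongly convex function, and is a diffeomorphism of $\mathbb R^n$. Its inverse $\Phi$, the proximal mapping of $tk$, satisfies $\|\Phi(x)-x\|\le1/t$.

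Put $v:=g\circ\Phi$, so that $\|v-u\|\le t^{-2}+L/t$. Fix $x$, let $w:=\Phi(x)$, and let $y$ be the point associated with $w$. Then $\|y-x\|\le t^{-1}+t^{-2}$. The matrix

$$P_0:=D\Phi(x)=(I+t\nabla^2k(w))^{-1}$$

satisfies

$$0<P_0\le(1-1/t)^{-1}I\le2I,\qquad\nabla^2k(w)+t^{-2}I\le t^{-1}P_0^{-1}.$$

Applying (2) to the vector $P_0e$, we find

$$\|(Dg(w)-Du(y))P_0e\|^2\le t^{-1}\langle P_0e,e\rangle\le\frac2t\|e\|^2.$$

Put $P:=(1-1/t)P_0$. Since $Dv(x)=Dg(w)P_0$,

$$\|Dv(x)-Du(y)P\|\le\sqrt{2/t}+2L/t.$$

Take $t$ large. The last assertion follows from $s_j(AP)\le s_j(A)$ and $s_j(A+B)\le s_j(A)+\|B\|$. □

If $\operatorname{rank}Du\le j$ almost everywhere, we obtain $s_{j+1}(Dv)\le\varepsilon$ and $\|Dv\|\le L+\varepsilon$ everywhere. By [11], the first bound cannot in general be improved to $s_{j+1}(Dv)=0$.

The $j$-dilation of a Lipschitz map between Riemannian manifolds is

$$\operatorname{Dil}_j(u):=\operatorname{ess\,sup}\ s_1(Du)\cdots s_j(Du).$$

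**Corollary 7.2.** *Every Lipschitz map $u:X\to Y$ between closed smooth Riemannian manifolds is a uniform limit of smooth maps $v_\nu:X\to Y$ satisfying*

$$\limsup_{\nu\to\infty}\operatorname{Dil}_j(v_\nu)\le\operatorname{Dil}_j(u)\quad\text{for all }j.$$

**Proof.** By Nash's theorem, embed $X$ and $Y$ isometrically in Euclidean spaces. Let $\pi_X,\pi_Y$ be the nearest-point projections. Their derivatives have norm $1+O(\varepsilon)$ within distance $\varepsilon$ of the manifolds.

Extend $u\circ\pi_X$ from a closed tubular neighbourhood of $X$ to a globally Lipschitz map. Apply Theorem 7.1 to this extension, choosing $E$ so that $u$ is differentiable at $\pi_X(y)$ for all $y\in E$ near $X$. For small $\varepsilon$, the map $\pi_Y\circ v|_X$ is defined and is within $O(\varepsilon)$ of $u$. Its singular values at $x$ exceed those of $Du(\pi_X(y))$ by at most $O(\varepsilon)$. Multiply these inequalities and let $\varepsilon\downarrow0$. □

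We close with a question that our method leaves open. By Bony's maximum principle [5], almost-everywhere supersolutions in $W^{2,p}$ with $p>n$ are viscosity supersolutions. We do not know whether Theorem 6.1(1) extends to this class. The bound $\Lambda$ in Proposition 4.1 is the first obstacle to such an extension.

## 8. Appendix

It remains to prove Lemma 5.3. The first step is the classical construction of a convex function with prescribed Monge–Ampère masses, which we give in the variational form of [1].

**Proof of Lemma 5.3.** If $Z$ is empty, take $\phi=0$. Otherwise let $D:=[0,(\#Z)^{1/n}]^n$. For $b\in\mathbb R^Z$ put

$$w_b(q):=\max_{z\in Z}\{\langle q,z\rangle-b_z\},\qquad J(b):=\int_Dw_b(q)\,dq+\sum_{z\in Z}b_z.$$

Adding a common constant to the $b_z$ does not change $J$, because $D$ has volume $\#Z$. Under the normalization $\min_zb_z=0$ we have $J(b)\ge\sum_zb_z-C$, with $C$ independent of $b$. So $J$ has a minimizer $b$.

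Let $D_z\subseteq D$ be the compact set where the maximum defining $w_b$ is attained by $z$. Ties occur on a null set, so

$$0=\frac{\partial J}{\partial b_z}=1-\operatorname{meas}D_z.$$

A compact set of volume $1$ contains two points at distance at least $1$. Choose such points $q_z,q_z'\in D_z$.

The convex function

$$\phi_0(x):=\max_{q\in D}\{\langle q,x\rangle-w_b(q)\}$$

has Lipschitz constant at most $\sqrt n\,(\#Z)^{1/n}$. At $x=z$ the maximum is attained by every $q\in D_z$, and hence $q_z,q_z'\in\partial\phi_0(z)$. By monotonicity of the subdifferential, for almost every $v$,

$$\langle\nabla\phi_0(z+v),v\rangle\ge\max\{\langle q_z,v\rangle,\langle q_z',v\rangle\}.$$

Let $\nu$ be the distributional Hessian of $\phi_0$, a measure with values in $\mathcal P(n)$. Integrating its trace against $(1-\|x-z\|^2)_+$ and integrating by parts gives

$$\operatorname{trace}\nu(B_1(z))\ge2\int_{B_1(0)}\langle\nabla\phi_0(z+v),v\rangle\,dv\ge\int_{B_1(0)}|\langle q_z-q_z',v\rangle|\,dv\ge c_n,$$

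where $c_n:=\int_{B_1(0)}|v_1|\,dv$. Consequently there is a unit vector $\xi_z$ with

$$\nu(B_1(z))\ge\frac{c_n}{n}\,\xi_z\xi_z^t.$$

Fix a nonnegative $\rho\in C_c^\infty(\mathbb R^n)$, depending only on $n$, with $\rho\ge n/c_n$ on $B_{1+\sqrt n}(0)$. Put

$$\phi:=\rho*\phi_0-(\rho*\phi_0)(0).$$

This function is smooth and convex, vanishes at $0$, and has the required gradient bound. For $z\in Z$ and $x\in U_z$,

$$\nabla^2\phi(x)=\int\rho(x-y)\,d\nu(y)\ge\frac n{c_n}\,\nu(B_1(z))\ge\xi_z\xi_z^t.\qquad\square$$
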